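# One-Message Locally Differentially Private Histograms That Resist Manipulation Without Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $\epsilon$-local differential privacy (LDP), $m$ malicious clients can shift a histogram over $k$ categories by about $m\sqrt{k}/\epsilon$, although false inputs alone would shift it by at most $2m$. This loss is unavoidable for non-interactive protocols facing unbounded attackers. It also survives lightweight zero-knowledge verification, because clients can withhold unfavorable reports. We show that it disappears for polynomial-time attackers, with no interaction and no proofs. The server publishes a short key, and each client sends one message that satisfies pure $\epsilon$-LDP unconditionally. Under the decisional Diffie–Hellman assumption, the estimate has the accuracy of ordinary local hashing. An adversary that sees all clients' coins and then replaces or drops any $m$ messages adds at most $6m$ to the $\ell_1$ error bound, for every $k$ and $\epsilon$. In the random-oracle model with $\epsilon\ge\log 3$, a message is one group element and one hash value. We also prove that $\Theta(\log(k/\epsilon))$ ideal oblivious transfers per client are necessary and sufficient for this robustness in one round trip. For counting with unrestricted interaction, we determine the full tradeoff: each transfer halves the optimal attack-dependent error.

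## 1 Introduction

In locally private histogram estimation, each of $n$ clients randomizes one of $k$ categories, and a server estimates the category counts. Each report carries little signal, so the server scales it up, and it scales up forged reports as well. Cheu, Smith, and Ullman [10] showed that this affects every non-interactive protocol: for $\epsilon\le1$, corrupting $m$ clients causes $\ell_1$ error $\widetilde\Omega(\min\{n,m\sqrt k/\epsilon\})$.

The usual remedy is to make clients prove that they randomized correctly. Sun, Imola, and He [20] give a lightweight three-message protocol of this kind. Its clients see their reports and may drop out selectively, and the resulting error is still $\Theta(m\sqrt k/\epsilon)$. The Vεrity protocol [7] prevents such selection for binary inputs by combining proofs with homomorphic encryption. Its reported client and server times each exceed 20 minutes per report. These results lead to our question: *Can a protocol that is as simple to deploy as ordinary LDP make forging a report no more useful than lying about the input?*

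We answer yes, up to a small constant factor. Our protocol is a form of local hashing in which the client's message defines a hash function. The server can evaluate this function everywhere using a secret key, while the client can evaluate it at only one point. The server performs no check beyond parsing. A forged message is harmless because it looks like zero-mean noise to every category but one.

Hiding the hash function removes the factor $\sqrt k$. It leaves the factor $1/\epsilon$, since a client can skip its noise. We remove this factor by drawing the noise from the hidden function itself. A parity identity makes the noise exactly correct for every hidden function, so privacy does not depend on a hardness assumption.

Our contributions are the following.

- **A one-message protocol without proofs.** We give a framework and two instantiations. One relies on the decisional Diffie–Hellman (DDH) assumption in the standard model. The other relies on the computational Diffie–Hellman (CDH) assumption in the random-oracle model and is private even for a maliciously chosen key. Keys and messages need only $O(\log(2+1/\epsilon))$ group elements, independently of $n$ and $k$ **(Section 4)**.

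- **Optimal robustness.** For $\epsilon\le1$, every efficient adaptive attack leaves expected $\ell_1$ error $O(k\sqrt n/\epsilon+m)$. This is the attack-free rate plus the cost of false inputs. The attack term is $O(m)$ for all $\epsilon$, and the method extends to vector means **(Section 5)**.

- **Lower bounds on the amount of hiding.** With ideal oblivious transfer as the only resource, this error takes $\Theta(\log(k/\epsilon))$ transfers per client in one round trip. For counting with $t$ transfers and any number of rounds, the optimal attack term is $\Theta(m+m/(2^t\epsilon))$ **(Section 6)**.

**Table 1.** Attack-dependent $\ell_1$ error for $\epsilon\le1$. Message counts exclude public randomness and public keys.

| Protocol | Messages per client | Client proofs | Attack term |
|---|---|---|---|
| Hadamard Response (see [20]) | 1 | none | $\Theta(mk/\epsilon)$ |
| HST (see [10, 20]) | 1 | none | $\Theta(m\sqrt k/\epsilon)$ |
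| Verified PI-RAPPOR and Hadamard Response [20] | 3 | plaintext evaluation | $\Theta(m\sqrt k/\epsilon)$ |
| Vεrity [7], $k=2$ | 2 | homomorphic evaluation | $\widetilde O(m)$ |
| **This paper** | **1** | **none** | $\Theta(m)$ |

### 1.1 Related Work

**Manipulation attacks on LDP.** Cao, Jia, and Gong [9] study attacks that promote chosen categories. Cheu et al. [10] prove general lower bounds, which Acharya, Sun, and Zhang [2] sharpen for adaptive corruption. The general lower bounds place no limit on the attacker's running time. Section 6 extends their indistinguishability argument to protocols with oblivious transfer.

**Cryptographic defenses.** Ambainis, Jakobsson, and Lipmaa [5] enforce randomized response using oblivious transfer and zero-knowledge proofs, and Moran and Naor [16] use physical envelopes. Kato, Cao, and Yoshikawa [15] extend the former approach to categorical mechanisms, with interactive proofs. Shimizu and Kikuchi [19] apply oblivious transfer to Hadamard sketches.

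The closest earlier idea is due to Naor, Pinkas, and Ronen [17], who keep the server's Hadamard row secret and evaluate it through a secure inner product. We take from them the principle of hiding the hash function. General secure computation can also limit a client to input substitution in one round trip [14], so the feasibility of some cryptographic defense is not new. Our contribution is to remove both amplification factors with one short message, no proofs, unconditional privacy, and a standard assumption, together with the lower bounds.

**Tools from other areas.** Our random-oracle instantiation adapts the oblivious transfer of Chou and Orlandi [11], in the non-interactive spirit of Bellare and Micali [8]. The standard-model instantiation combines dual-mode keys [18] with projective hashing [13]. The parity identity is the one underlying the CHSH inequality [12]. The lower bounds use signed representations of correlations from the study of Bell inequalities [1, 4, 23]. They are also related to the spectral analysis of cryptographic correlations [3].

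## 2 Preliminaries

### 2.1 Local Differential Privacy

Client $i\in\{0,\ldots,n-1\}$ holds $x_i\in\mathcal X=\{0,\ldots,k-1\}$, where $k\ge2$. The target is $F=\sum_i\mathbf e_{x_i}$. Logarithms without a base are natural.

**Definition 2.1 ($\epsilon$-LDP).** A randomizer $\mathcal M$ is $\epsilon$-LDP if $\Pr[\mathcal M(x)=y]\le e^\epsilon\Pr[\mathcal M(x')=y]$ for all $x,x',y$.

#### 2.1.1 Local Hashing

A *noise of strength* $\theta$ in $\mathbb Z_q$ is set to $0$ with probability $\theta$ and is otherwise drawn uniformly. Strengths multiply when independent noises are added. Put

$$
\lambda=\frac{e^\epsilon-1}{e^\epsilon+q-1},\qquad \sigma^2=\frac1{\lambda^2(q-1)}.
$$

In local hashing [22], client $i$ has a random hash function $\Phi_i:\mathcal X\to\mathbb Z_q$. Its report $y_i$ is $\Phi_i(x_i)$ plus a noise of strength $\lambda$. This noise equals $0$ with probability $e^\epsilon/(e^\epsilon+q-1)$ and takes each other value with probability $1/(e^\epsilon+q-1)$. The report is therefore $\epsilon$-LDP for every $\Phi_i$. The server computes

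$$
\widehat F=\sum_i\mathbf v_i,\qquad
\mathbf v_i(x)=\frac{q\,\mathbb 1[y_i=\Phi_i(x)]-1}{\lambda(q-1)}. \tag{1}
$$

We take $q=2$ if $e^\epsilon<3$, and $q=\lfloor e^\epsilon\rfloor+1$ otherwise. Then $\sigma=\Theta(e^{\epsilon/2}/(e^\epsilon-1))$. For $\epsilon\le\log k$ and large $n$, the quantity $k\sigma\sqrt n$ has the order of the attack-free minimax $\ell_1$ error for distribution estimation, scaled to counts [25].

### 2.2 Diffie–Hellman Assumptions

Let $\kappa$ be the security parameter, and let $g$ generate a group $\mathbb G$ of prime order $p\ge2^\kappa$ with efficiently testable membership. CDH states that no probabilistic polynomial-time (PPT) algorithm computes $g^{ab}$ from $(g^a,g^b)$ with non-negligible probability. DDH states that $(g^a,g^b,g^{ab})$ is computationally indistinguishable from a uniform triple.

We assume that $n$, $k$, $q$, and $1/\epsilon$ are polynomial in $\kappa$, and in particular that $p>\max\{n,k\}$. We treat biased coins as exact. An implementation can round the noise strength down and use the rounded value in Equation (1).

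## 3 Problem Setup

The server publishes a key and accepts at most one message per client identity. It sends nothing else until collection ends. A missing or unparsable message contributes $\mathbf v_i=0$.

**Definition 3.1 (Adaptive manipulation).** A PPT adversary receives the public key and chooses all inputs $x_i$. Every client then computes its message honestly with fresh coins. The adversary sees all coins and messages, selects at most $m$ clients, and replaces or deletes their messages. The error is $\mathsf{Err}_1=\mathbb E\|\widehat F-F\|_1$, where $F$ counts all $n$ original inputs.

This definition includes the output manipulation, resampling, and selective dropout attacks of [20]. It also lets the corrupted set depend on the reports. Every protocol has worst-case error at least $m$, since the adversary can delete $m$ clients whose inputs are either all $0$ or all $1$.

### 3.1 Limitations of the Known Attacks

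Our protocol will be non-interactive and $\epsilon$-LDP in the standard sense, so the attack of [10] applies to it. That attack is defined through the likelihood ratios of the randomizer. Our results imply that, under our assumptions, it has no efficient implementation against this protocol.

The resampling attack of [20, Theorem 3.1] is efficient, but it requires the client to recognize a favorable report. Our clients can resample freely. They cannot compute the decoded vector $\mathbf v_i$, so they cannot tell which sample is favorable.

### 3.2 Design Choices

Each message defines a few tables of random-looking values. The server can read every entry, and the client can read one entry per table. *Data tables* are indexed by the digits of the input and define the hash function. *Noise tables* are indexed by random bits and supply nearly all of the attenuation required for privacy. The client adds only a noise of constant strength, so omitting it gains only a constant factor.

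## 4 A One-Message Construction Without Proofs

### 4.1 A Framework Based on Oblivious Tables

**Definition 4.1 (Oblivious table scheme).** The scheme generates keys $(pk,sk)$. For a client $i$, a table number $j$, and an index $u$, the algorithm $\mathsf{Pick}(pk,i,j,u)$ outputs a commitment $C$ and a value in $\mathbb Z_q$. The deterministic algorithm $\mathsf{Table}(sk,i,j,C)$ outputs a table $T$ with entries in $\mathbb Z_q$. We require three properties.

1. **(Correctness)** For every key pair, the value output by $\mathsf{Pick}$ equals $T(u)$.
2. **(Perfect hiding)** For every key pair, the distribution of $C$ does not depend on $u$.
3. **($d$-wise secrecy)** For every PPT adversary, the joint distribution of its view $\mathcal V$ and the submitted tables is computationally indistinguishable from that in an *idealized experiment*. In that experiment, clients still use fresh coins, and the following hold conditionally on $\mathcal V$:
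   - The tables of any $d$ clients are all mutually independent.
   - Each table has at most one *known* entry, whose index and value are determined by $\mathcal V$. Every other entry is individually uniform.
   - For an unchanged message, the known entries are those that the client picked.

If $q=2$, let $h=\lfloor\log_2(1/\lambda)\rfloor$, and otherwise let $h=0$. Put $\theta=2^h\lambda$. In the first case $\theta\in(1/2,1]$. In the second, $\theta\ge(e^\epsilon-1)/(2e^\epsilon)\ge1/3$.

Fix a base $2\le B\le k$, and write $x^{(1)},\ldots,x^{(D)}$ for the $D=\lceil\log_Bk\rceil$ digits of $x$. A client uses $t=D+2h$ tables. The data tables $T_1,\ldots,T_D$ have $B$ entries each. The noise tables $U_1,U_1',\ldots,U_h,U_h'$ have two entries each. For $c,c'\in\{0,1\}$, define

$$
G_l(c,c')=U_l(c)+U'_l(c')+cc'\pmod 2 .
$$

The protocol has two steps.

1. **Report.** A client with input $x$ samples uniform bits $\rho_l,\rho_l'$ and a noise $\nu$ of strength $\theta$. It runs $\mathsf{Pick}$ independently to obtain each of $T_j(x^{(j)})$, $U_l(\rho_l)$, and $U_l'(\rho_l')$. It sends the $t$ commitments and
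$$
y=\sum_{j=1}^DT_j(x^{(j)})+\sum_{l=1}^hG_l(\rho_l,\rho'_l)+\nu\pmod q. \tag{2}
$$

2. **Decoding.** The server recovers the tables. The four values of $G_l$ sum to $1$ modulo $2$, because each table entry occurs twice. Hence exactly three of them agree. Let $M_l$ be this majority value. The server applies Equation (1) with
$$
\Phi(x)=\sum_{j=1}^DT_j(x^{(j)})+\sum_{l=1}^hM_l\pmod q. \tag{3}
$$

**Theorem 4.2 (Unconditional privacy).** For every key pair, the client's entire message is $\epsilon$-LDP.

*Proof sketch.* The commitments fix the tables and are independent of the indices. Each pair of noise tables then contributes a noise of strength exactly $1/2$. See Appendix A.1.

### 4.2 Instantiations

#### 4.2.1 Random-Oracle Instantiation

The public key consists of a uniform $A\in\mathbb G$ and $S=g^s$, where $s\in\mathbb Z_p$ is the uniform secret key. Let $H$ be a hash function with values in $\mathbb Z_q$. To pick index $u$, the client samples $r\in\mathbb Z_p$ uniformly and outputs

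$$
C=g^rA^u\qquad\text{and}\qquad H(i,j,C,u,S^r).
$$

The server's table is $T(c)=H(i,j,C,c,(CA^{-c})^s)$.

#### 4.2.2 Standard-Model Instantiation

Fix an efficient map $\psi:\mathbb G\to\mathbb Z_q$ whose value on a uniform element is negligibly close to uniform. A random universal hash function has this property with overwhelming probability.

The server sets $g_1=g$, samples $g_2\in\mathbb G$ and $s\in\mathbb Z_p$ uniformly, and publishes $g_2$, $A_1=g_1^s$, and $A_2=g_2^s$. For each table number $j$, it samples uniform secret polynomials $\alpha_j,\beta_j$ over $\mathbb Z_p$ of degree less than $d$. It publishes $g_1^{\alpha_{j,e}}g_2^{\beta_{j,e}}$ for each of their $d$ coefficient pairs. From these elements, client $i$ computes

$$
P_{i,j}=g_1^{\alpha_j(i)}g_2^{\beta_j(i)} .
$$

To pick index $u$, it samples $r\in\mathbb Z_p$ uniformly and outputs

$$
C=(g_1^rA_1^u,\;g_2^rA_2^u)\qquad\text{and}\qquad\psi(P_{i,j}^r).
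$$

For $C=(C_1,C_2)$, the server's table is

$$
T(c)=\psi\big((C_1A_1^{-c})^{\alpha_j(i)}(C_2A_2^{-c})^{\beta_j(i)}\big).
$$

Our $\ell_1$ bound needs only $d=2$. A key of $2t+3$ group elements therefore serves all clients.

**Theorem 4.3 (Instantiation guarantees).**

1. Under CDH, with $H$ a random oracle, the first scheme has $n$-wise secrecy. It is correct and perfectly hiding for every $(A,S)\in\mathbb G^2$ and every function $H$.
2. Under DDH, the second scheme has $d$-wise secrecy. It is correct and perfectly hiding for every key that the server's algorithm can output.

*Proof sketch.* In the first scheme, reading two entries of a table reveals $A^s$. In the second, DDH lets us switch to keys for which every commitment has a unique opening and all other entries are statistically hidden. See Appendix A.2.

## 5 Analysis of Manipulation Attacks

The main step is to show that an arbitrary message acts as a single vote of bounded weight, plus ordinary sampling noise.

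**Lemma 5.1 (One vote per message).** In the idealized experiment, $\mathcal V$ determines a category $x_i^*$ and a weight $w_i$ with $|w_i|\le1/\theta$ for each client, such that

$$
\mathbb E[\mathbf v_i\mid\mathcal V]=w_i\mathbf e_{x_i^*},\qquad
\operatorname{Var}(\mathbf v_i(x)\mid\mathcal V)\le\sigma^2\quad\text{for all }x.
$$

For an unchanged message, $x_i^*=x_i$ and $w_i$ equals

$$
w_i^0=\frac{q\,\mathbb 1[\nu_i=0]-1}{\theta(q-1)} .
$$

*Proof sketch.* An unknown data entry makes $y-\Phi(x)$ uniform. Each majority bit $M_l$ has correlation at most $1/2$ with any guess by the adversary. See Appendix A.3.

**Theorem 5.2 (Optimal robustness in one message).** Let $\epsilon>0$, and use an oblivious table scheme with $d\ge2$. Every adaptive manipulation of $m$ clients satisfies

$$
\mathsf{Err}_1\le k\sigma\sqrt n+\frac{\sqrt{kn}}\theta+\frac{2m}\theta+\mathsf{negl}(\kappa),
\qquad
\big\|\mathbb E[\widehat F-F]\big\|_1\le\frac{2m}\theta+\mathsf{negl}(\kappa),
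$$

where $\theta\ge1/3$. In particular, for $\epsilon\le1$,

$$
\mathsf{Err}_1=O\!\left(\frac{k\sqrt n}{\epsilon}+m\right).
$$

If $\epsilon\le1$ and $d\ge2\lceil\log k\rceil$, or $\epsilon\le1$ and $d=n$, then also $\mathbb E\|\widehat F-F\|_\infty=O(\sqrt{n\log k}/\epsilon+m)$.

*Proof sketch.* By Lemma 5.1, each replacement moves the conditional mean by at most $2/\theta$. Pairwise independence controls the remaining noise. See Appendix A.4.

### 5.1 Comparison with Selective Dropout

Let $\epsilon\le1$. The verified protocols of [20] keep their attack-free error rate for $m=O(\sqrt{nk})$. Theorem 5.2 extends this range to $m=O(k\sqrt n/\epsilon)$, a gain of $\sqrt k/\epsilon$, against a stronger adversary. When $n\gg k^2/\epsilon^2$, the estimate remains informative with a small constant fraction of corrupted clients. The corresponding fraction for the verified protocols is of order $\epsilon/\sqrt k$.

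The bias bound also covers the targeted attacks of [9]. The expected total gain on any set of categories is at most $6m+\mathsf{negl}(\kappa)$, however large the set is.

The same protocol removes the $1/\epsilon$ amplification that Cheu et al. [10] prove for Euclidean means.

**Corollary 5.3 (Vector means).** Let $\epsilon\le1$, and let the inputs lie in the unit ball of $\mathbb R^N$. Under DDH, there is a one-message $\epsilon$-LDP protocol with public randomness that estimates their sum with expected $\ell_2$ error $O(\sqrt{nN}/\epsilon+m)$. The bound holds against PPT adversaries whose corrupted set is fixed before the public randomness is drawn.

*Proof sketch.* Each client reports the sign of a public Gaussian projection through the protocol for $k=2$. See Appendix A.5.

## 6 How Much Hiding Is Necessary

We now measure the hiding in our protocol by a standard ideal resource. In an *oblivious transfer*, the client offers two values and the server receives the one selected by its secret choice bit. The client learns nothing. All parties in this section are computationally unbounded, and all message spaces are finite.

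### 6.1 One-Round-Trip Protocols

In a one-round-trip protocol, the server jointly samples a public message and $t$ choice bits per client. Each client then offers $t$ pairs and sends a message in the clear. What the server receives must be $\epsilon$-LDP for every realization of its randomness. The estimator is arbitrary. The adversary follows Definition 3.1, without the time bound, and does not see the choice bits.

A *parity protocol* is one in which the offered values are bits, and every proper subset of the received bits is uniform given the input, the server's randomness, and the clear message.

For $B=q=2$, our framework gives a parity protocol. Let $u_1,\ldots,u_t$ be the client's indices. The client offers $(b_j,b_j+u_j)$, where the bits $b_j$ are uniform subject to $\sum_jb_j=\nu+\sum_l\rho_l\rho_l'$. The server uses independent uniform choice bits $a_j$ and adds the bits it receives. It decodes this sum with the tables $c\mapsto a_jc$.

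**Theorem 6.1 (Manipulation despite oblivious transfer).** Let $k$ be even and $0<\epsilon\le1$. Define $\Gamma$ by the following table.

| Protocol class | Parity | Arbitrary, bit transfers | Arbitrary, string transfers of any length |
|---|---|---|---|
| $\Gamma$ | $\sqrt{2^t+1}$ | $3^{t/2}$ | $5^t$ |

Put

$$
L=\min\left\{n,\frac{m\sqrt k}{12\,\epsilon\,\Gamma}\right\}. \tag{4}
$$

If $L\ge6\sqrt n$, every one-round-trip protocol in the class has worst-case error $\mathsf{Err}_1\ge L/8$.

*Proof sketch.* We express a change in the input distribution as a signed combination of client strategies with small total weight. The adversary plays the negative part, which makes two distant input distributions look identical. See Appendix A.6.

**Corollary 6.2 (Number of transfers).** Let $k$ be even and $0<\epsilon\le1$. Error $O(k\sqrt n/\epsilon+m)$ for all $n$ and $m$ is achieved in one round trip with $t=\log_2(k/\epsilon^2)+O(1)$ bit transfers. This is optimal up to an additive constant among parity protocols. Arbitrary protocols need $\log_3(k/\epsilon^2)-O(1)$ bit transfers, or $\frac12\log_5(k/\epsilon^2)-O(1)$ string transfers.

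The proof is in Appendix A.7.

### 6.2 Interactive Protocols for Counting

For $k=2$, we obtain matching bounds with no restriction on interaction. The server may interleave its sessions with the clients arbitrarily. Each session may use $t$ bit transfers, at any time and in either direction. Privacy must hold against every server strategy, and the corrupted set is fixed before the execution.

**Theorem 6.3 (Each transfer halves the attack).** Let $k=2$ and $0<\epsilon\le1$. In this model, some protocol has error

$$
O\!\left(\frac{\sqrt n}\epsilon+m+\frac m{2^t\epsilon}\right).
$$

Conversely, the conclusion of Theorem 6.1 holds for every protocol with $\Gamma=2^t$.

*Proof sketch.* The upper bound makes a report informative only when the client has guessed a later challenge. The lower bound inverts the transfer channel, at a cost of a factor of two per transfer. See Appendix A.8.

### 6.3 Discussions and Limitations

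Theorem 5.2 matches input manipulation up to a constant, but it does not give exact equivalence. A forged message can have a negative weight, or a weight of up to three. Our secrecy proofs cover one collection per key, so a server that publishes results should use a fresh key for the next collection.

The standard-model instantiation assumes honest key generation, in line with the semi-honest server of [20]. The random-oracle instantiation does not need this assumption for privacy.

The protocol replaces the client's randomizer. It does not certify an arbitrary existing mechanism or repair reports that were already collected. The lower bounds count ideal one-out-of-two transfers and do not bound the number of group elements. We have not closed the gap between the bases $2$ and $3$ in Corollary 6.2.

## 7 Concrete Costs

We report operation counts and have not measured an implementation. With $B=k$, the server performs $O(k)$ group multiplications and hash evaluations per client, in addition to $O(t)$ exponentiations. With $B=q=2$, each $\Phi_i$ is affine over $\mathbb F_2$, so $\mathbf v_i$ is a scaled Hadamard row. Aggregation then takes $O(nt)$ exponentiations and one $O(k\log k)$ transform.

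**Table 2.** Costs for $k=4095$ with 32-byte group elements. Message sizes exclude the symbol $y$.

| $\epsilon$ | $B$ | Tables $t$ | Random oracle | Standard model | Attack term $2m/\theta$ |
|---|---|---|---|---|---|
| $\ge\log3$ | $k$ | 1 | 32 bytes | 64 bytes | $\le6m$ |
| $1$ | $k$ | 3 | 96 bytes | 192 bytes | $\le2.17m$ |
| $1$ | $2$ | 14 | 448 bytes | 896 bytes | $\le2.17m$ |
| $1/8$ | $k$ | 9 | 288 bytes | 576 bytes | $\le2.01m$ |

A client in the random-oracle instantiation performs at most $3t$ exponentiations. For comparison, the protocols of [20] exchange 928–1,248 bytes and require two Groth16 proofs with thousands of constraints in total.

## 8 Conclusion

For histogram estimation, the amplification of manipulation by local privacy can be removed against efficient attackers. A short server key suffices, and each client still sends a single unconditionally private message. Forgery, resampling, and selective dropout then cost only a constant factor more than false inputs. It remains open whether every local randomizer admits a comparably small protocol without proofs.

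## A Proofs

### A.1 Proof of Theorem 4.2

By perfect hiding, the commitments have a joint distribution that does not depend on $x$, and they are independent of $(\rho,\rho',\nu)$. Condition on them. This fixes all tables and hence $\Phi$. By correctness and Equations (2) and (3),

$$
y-\Phi(x)=\nu+\sum_{l=1}^h\big(G_l(\rho_l,\rho_l')-M_l\big).
$$

Exactly one of the four values of $G_l$ differs from $M_l$. The terms of the sum are therefore independent bits that equal $1$ with probability $1/4$, which are noises of strength $1/2$. The total noise has strength $\theta2^{-h}=\lambda$. Thus, given the commitments, $y$ is an $\epsilon$-LDP local hashing report. ∎

### A.2 Proof of Theorem 4.3

**Random-oracle instantiation.** For any public key, let $s=\log_gS$. Then $(CA^{-u})^s=S^r$, and $C=g^rA^u$ is uniform. This proves correctness and hiding.

Consider the $Q$ oracle queries made by the clients and the adversary, and include these queries and their answers in $\mathcal V$. Call a query $(i,j,C,c,K)$ *valid* if $c$ is a table index and $K=(CA^{-c})^s$. Let $E$ be the event that two valid queries have the same $C$ and distinct indices $c,c'$. Their last components satisfy

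$$
(K/K')^{1/(c'-c)}=A^s.
$$

The clients and the adversary can be simulated from $(A,S)$ alone. Guessing two queries therefore solves CDH with probability at least $\Pr[E]/Q^2$, so $\Pr[E]$ is negligible.

The view determines $s$ and hence $E$. Outside $E$, at most one entry of each submitted table has been queried, and we call it the known entry. For an unchanged message, it is the entry that the client picked. All other entries are oracle values at distinct unqueried points, so they are independent and uniform given $\mathcal V$.

The idealized experiment differs from the real one only on $E$. There, it keeps the entries picked by unchanged clients and resamples all other entries uniformly.

**Standard-model instantiation.** Correctness follows by substituting $c=u$. The commitment equals $(g_1^{r+su},g_2^{r+su})$, which proves hiding.

For secrecy, replace $(g_2,A_1,A_2)$ by a uniform triple, conditioned on $(g_1,g_2)$ and $(A_1,A_2)$ being linearly independent in the $\mathbb Z_p$-vector space $\mathbb G^2$. The conditioning removes probability $1/p$. Given this triple, the whole experiment can be run efficiently, including $\mathsf{Table}$, because no step uses $s$. The replacement is therefore indistinguishable under DDH.

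After the replacement, every $C\in\mathbb G^2$ equals $(g_1^rA_1^u,g_2^rA_2^u)$ for a unique pair $(r,u)\in\mathbb Z_p^2$. This pair is determined by $\mathcal V$. Put $Z_{i,j}=A_1^{\alpha_j(i)}A_2^{\beta_j(i)}$. Then

$$
T(c)=\psi\big(P_{i,j}^{\,r}\,Z_{i,j}^{\,u-c}\big). \tag{5}
$$

By linear independence, the map $(\alpha,\beta)\mapsto(g_1^\alpha g_2^\beta,A_1^\alpha A_2^\beta)$ is a bijection from $\mathbb Z_p^2$ to $\mathbb G^2$. Hence, given the public key, the maps $i\mapsto\log_gZ_{i,j}$ are independent uniform polynomials of degree less than $d$.

The view depends on the secret polynomials only through the public key. So, given $\mathcal V$, the elements $Z_{i,j}$ belonging to any $d$ clients are independent and uniform. By Equation (5), their tables are independent.

If $u$ is an index of the table, then $T(u)=\psi(P_{i,j}^r)$ is the known entry. For every $c\ne u$, the argument of $\psi$ is uniform in $\mathbb G$. For an unchanged message, uniqueness shows that $u$ is the client's index.

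Finally, a maximal coupling gives a randomized map $\psi'$ that is exactly uniform on a uniform argument and differs from $\psi$ with negligible probability. The idealized experiment applies $\psi'$, with fresh coins, to each unknown entry. There are polynomially many entries, so this change is negligible. ∎

### A.3 Proof of Lemma 5.1

Condition on $\mathcal V$, which fixes $y$, and omit the client index. For a missing or unparsable message, take $w=0$.

Call $x$ *matching* if $T_j(x^{(j)})$ is a known entry for every $j$. At most one category is matching. If $x$ is not matching, one term of Equation (3) is uniform and independent of the others. Then $y-\Phi(x)$ is uniform, and Equation (1) gives mean $0$ and variance $\sigma^2$. If no category is matching, take $w=0$.

Let $x^*$ be matching. If $q>2$, then $h=0$ and $\mathbf v(x^*)$ is determined by $\mathcal V$. Its absolute value is at most $1/\lambda=1/\theta$. For an unchanged message, $y-\Phi(x^*)=\nu$, so its value is $w^0$.

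If $q=2$, then $\mathbf v(x^*)=(-1)^{y+\Phi(x^*)}/\lambda$, whose variance is at most $1/\lambda^2=\sigma^2$. Since three of the four values of $G_l$ equal $M_l$,

$$
(-1)^{M_l}=\frac12\sum_{c,c'\in\{0,1\}}(-1)^{U_l(c)+U_l'(c')+cc'}.
$$

The two tables are independent, so a term has mean zero unless both of its entries are known. At most one term has this property. Hence $|\mathbb E[(-1)^{M_l}\mid\mathcal V]|\le1/2$. Independence across $l$ gives

$$
|w|\le 2^{-h}/\lambda=1/\theta .
$$

For an unchanged message, the surviving term is $\frac12(-1)^{G_l(\rho_l,\rho_l')}$. Substituting Equation (2) gives $w=(-1)^\nu/\theta=w^0$. ∎

### A.4 Proof of Theorem 5.2

The norms and coordinates of $\widehat F-F$ are polynomially bounded and efficiently computable from the view and the tables. Their expectations in the real and idealized experiments therefore differ negligibly. We work in the idealized experiment and write

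$$
\widehat F-F=
\underbrace{\sum_i(\mathbf v_i-w_i\mathbf e_{x_i^*})}_{E_1}
+\underbrace{\sum_i(w_i^0-1)\mathbf e_{x_i}}_{E_2}
+\underbrace{\sum_i(w_i\mathbf e_{x_i^*}-w_i^0\mathbf e_{x_i})}_{E_3}.
$$

Here $w_i^0$ is defined for every client from its original noise $\nu_i$.

Given $\mathcal V$, the terms of $E_1$ are centered and pairwise independent. By Lemma 5.1, each coordinate of $E_1$ has variance at most $n\sigma^2$. Thus $\mathbb E\|E_1\|_1\le k\sigma\sqrt n$.

Given the inputs, the weights $w_i^0$ are independent, have mean $1$, and satisfy $|w_i^0|\le1/\theta$. Thus $E_2$ is centered, and its expected $\ell_1$ norm is at most $\sum_x\sqrt{F_x}/\theta\le\sqrt{kn}/\theta$.

At most $m$ terms of $E_3$ are nonzero, and each has norm at most $2/\theta$. This holds for every choice of the corrupted set. Adding the three bounds proves the $\ell_1$ claim. The bias claim follows because $E_1$ and $E_2$ are centered.

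For the last claim, let $d_0=2\lceil\log k\rceil$. Given $\mathcal V$, the $d_0$th moment of each coordinate of $E_1$ is the same as under full independence. The terms are bounded by $2/\lambda$, so Hoeffding's inequality [21] bounds this moment by $(C\sqrt{nd_0}/\lambda)^{d_0}$ for an absolute constant $C$. Summing over coordinates and using $k^{1/d_0}\le e$ gives $\mathbb E\|E_1\|_\infty=O(\sqrt{n\log k}/\epsilon)$. Finally, $\mathbb E\|E_2\|_\infty\le\mathbb E\|E_2\|_2\le\sqrt n/\theta$ and $\|E_3\|_\infty\le2m/\theta$. ∎

### A.5 Proof of Corollary 5.3

Let $\mathbf s_i$ be independent public standard Gaussian vectors. Client $i$ rounds its input $\mathbf x_i$ to a random unit vector $\tilde{\mathbf x}_i$ with mean $\mathbf x_i$. It submits $b_i=\operatorname{sign}\langle\mathbf s_i,\tilde{\mathbf x}_i\rangle$ through the protocol for two categories, which is private by Theorem 4.2. We have $\mathbb E[b_i\mathbf s_i]=\sqrt{2/\pi}\,\mathbf x_i$.

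The server outputs $\sqrt{\pi/2}\sum_i\hat b_i\mathbf s_i$, where $\hat b_i=\mathbf v_i(+1)-\mathbf v_i(-1)$. As in Appendix A.4, we may work in the idealized experiment, with the Gaussian vectors included in $\mathcal V$. Lemma 5.1 gives

$$
\hat b_i=w_i^0b_i+\xi_i+c_i .
$$

Given $\mathcal V$, the $\xi_i$ are centered and pairwise independent, with variance $O(\epsilon^{-2})$. The $c_i$ vanish outside the corrupted set and satisfy $|c_i|\le2/\theta\le4$.

The first two terms give an unbiased estimate with expected squared error $O(nN/\epsilon^2)$. The vector $\sum_ic_i\mathbf s_i$ has norm at most $4\sqrt m$ times the operator norm of an $N\times m$ Gaussian matrix. That norm has expectation at most $\sqrt N+\sqrt m$ [21]. The bound follows from $m\le n$. ∎

### A.6 Proof of Theorem 6.1

**Common argument.** Choose $z\in\{-1,1\}^k$ uniformly subject to $z_{2l+1}=-z_{2l}$ for all $l$. Put $\delta=L/n$, and draw the inputs independently with $\Pr[x_i=x]=(1+\delta z_x)/k$.

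Fix a client and the public message. Let $R_x$ be the client's randomized strategy on input $x$. Averaged over its input, its strategy is $\bar R+\delta\Delta_z$, where

$$
\bar R=\frac1k\sum_xR_x,\qquad \Delta_z=\frac1k\sum_xz_xR_x .
$$

Write $\equiv$ when two signed combinations of strategies induce the same signed distribution on what the server receives, for every possible value of the server's randomness. Below we find strategies $S_z^\pm$ and numbers $\eta_z\ge0$ such that

$$
\Delta_z\equiv\eta_z(S_z^+-S_z^-),\quad
\eta_{-z}=\eta_z,\quad S_{-z}^\pm=S_z^\mp,\quad
\mathbb E_z[2\eta_z]\le\Gamma\epsilon\sqrt{2/k}. \tag{6}
$$

Given these, the adversary corrupts the client independently with probability $\gamma=2\delta\eta_z/(1+2\delta\eta_z)$ and then plays $S_z^-$. The resulting strategy is

$$
(1-\gamma)\big(\bar R+\delta\Delta_z+2\delta\eta_zS_z^-\big)
\equiv(1-\gamma)\big(\bar R+\delta\eta_z(S_z^++S_z^-)\big).
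$$

This expression is unchanged when $z$ is negated. Clients act independently given $z$ and the public message, so the server's view has the same distribution under $z$ and $-z$. Therefore $\Pr[\langle z,\widehat F\rangle\le0]\ge1/2$.

Given $z$, the quantity $\langle z,F\rangle=\sum_iz_{x_i}$ has mean $L$ and variance at most $n$. Since $L\ge6\sqrt n$, Chebyshev's inequality shows that it is below $L/2$ with probability at most $1/9$.

The expected number of corruptions is at most $L\Gamma\epsilon\sqrt{2/k}\le m/8$. If more than $m$ clients are selected, the adversary cancels the attack. This happens with probability at most $1/8$. Hence, with probability at least $\frac12-\frac19-\frac18>\frac14$,

$$
\|\widehat F-F\|_1\ge\langle z,F-\widehat F\rangle\ge L/2 .
$$

The expected error is at least $L/8$.

It remains to establish (6). A client's action is a pair $(W,\omega)$, where $W=(W_{j,0},W_{j,1})_{j\le t}$ lists its offers and $\omega$ is its clear message. It suffices to construct a signed measure $\mu_z\equiv\Delta_z$ on actions that is linear in $z$ and satisfies $\mathbb E_z\|\mu_z\|_1\le\Gamma\epsilon\sqrt{2/k}$. Such a measure has total mass zero. Its normalized positive and negative parts give $S_z^\pm$, with $2\eta_z=\|\mu_z\|_1$.

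A *pattern* $\phi\in\{0,1,*\}^t$ selects the values $W_\phi=(W_{j,\phi_j})_{\phi_j\ne*}$. Call it *feasible* if its entries other than $*$ agree with some choice vector that is possible given the public message.

For a feasible $\phi$, the pair $(W_\phi,\omega)$ is $\epsilon$-LDP. Its distributions under any two inputs thus differ pointwise by at most $e^\epsilon-1\le2\epsilon$ times its distribution under $\bar R$. Write $\mu[f]$ for the integral of $f$ against $\mu$. Since $z$ consists of $k/2$ independent signs and their negations, every function $f$ of $(W_\phi,\omega)$ satisfies

$$
\mathbb E_z\,\Delta_z[f]^2\le\frac1{k^2}\cdot\frac k2\cdot4\epsilon^2\,\bar R[|f|]^2=\frac{2\epsilon^2}k\,\bar R[|f|]^2. \tag{7}
$$

#### A.6.1 Bit Transfers and Parity Protocols

Let $\chi_\phi(W)\in\{-1,1\}$ be the parity character of $W_\phi$. These characters are orthonormal under the uniform distribution on the $4^t$ values of $W$. Put $c_z(\phi,\omega)=\Delta_z[\chi_\phi\mathbb 1_\omega]$ and

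$$
\mu_z(W,\omega)=4^{-t}\sum_{\phi\text{ feasible}}c_z(\phi,\omega)\chi_\phi(W).
$$

The measures $\mu_z$ and $\Delta_z$ have the same coefficient on every feasible pattern. The coefficients on patterns that agree with a choice vector determine what the server receives under that vector. Thus $\mu_z\equiv\Delta_z$. By Cauchy–Schwarz, Parseval's identity, and Equation (7),

$$
\mathbb E_z\|\mu_z\|_1\le\sum_\omega\Big(\sum_{\phi\text{ feasible}}\mathbb E_z\,c_z(\phi,\omega)^2\Big)^{1/2}\le3^{t/2}\epsilon\sqrt{2/k}.
$$

In a parity protocol, $c_z(\phi,\omega)$ vanishes unless $\phi$ selects no bits or $t$ bits. Only $2^t+1$ patterns remain, which gives $\Gamma=\sqrt{2^t+1}$.

#### A.6.2 String Transfers

Fix a dummy string $0$, and write $[\cdot]$ for a point mass. Define three linear maps on measures over one offered pair by

$$
\Lambda_*[W_0,W_1]=[0,0],\quad
\Lambda_0[W_0,W_1]=[W_0,0]-[0,0],\quad
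\Lambda_1[W_0,W_1]=[0,W_1]-[0,0].
$$

Let $\Lambda_\phi=\bigotimes_j\Lambda_{\phi_j}$, leaving $\omega$ unchanged, and put $\mu_z=\sum_{\phi\text{ feasible}}\Lambda_\phi\Delta_z$.

Under a choice bit $a$, the maps $\Lambda_*$, $\Lambda_a$, and $\Lambda_{1-a}$ deliver $[0]$, $[W_a]-[0]$, and the zero measure, respectively. For any possible choice vector, only the patterns that agree with it contribute. These patterns are all feasible, and together they deliver the original selected values. Thus $\mu_z\equiv\Delta_z$.

The measure $\Lambda_\phi\Delta_z$ depends only on the marginal of $\Delta_z$ on $(W_\phi,\omega)$. Applying Equation (7) to point indicators shows that this marginal has expected norm at most $\epsilon\sqrt{2/k}$. Each entry of $\phi$ other than $*$ increases the norm by a factor of at most $2$. Summing over patterns gives $\Gamma=(1+2+2)^t=5^t$. ∎

### A.7 Proof of Corollary 6.2

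The parity protocol of Section 6.1 uses $t=\lceil\log_2k\rceil+2h=\log_2(k/\epsilon^2)+O(1)$ transfers. Its received bits are uniform given their sum. That sum is the report in Equation (2) for the tables $c\mapsto a_jc$, so privacy follows as in Appendix A.1.

Any offer, honest or forged, has the form $(b_j,b_j+u_j)$. Adding the same constant to one table and to $y$ leaves $\mathbf v$ unchanged. We may therefore take the tables to be $c\mapsto a_j(c+u_j)$ and the report to be $\sum_jb_j$. Each table then has one known entry, and its other entry is the independent uniform bit $a_j$. Lemma 5.1 and the bounds of Appendix A.4 now hold unconditionally.

Conversely, suppose the error is at most $C(k\sqrt n/\epsilon+m)$. Take $m=\lceil k\sqrt n/\epsilon\rceil$. Theorem 6.1 gives

$$
L\le\max\{6\sqrt n,16Cm\}\le(6+16C)m,
$$

which is less than $n$ when $n$ is large. Equation (4) then gives $\Gamma\ge\sqrt k/(12\epsilon(6+16C))$. Substituting the three values of $\Gamma$ proves the claims. ∎

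### A.8 Proof of Theorem 6.3

Throughout, $\lambda=(e^\epsilon-1)/(e^\epsilon+1)$.

**Upper bound.** By leaving some transfers unused, assume $t\le\log_2(1/\lambda)$. The client samples uniform $u,b\in\mathbb F_2^t$ and offers $(b_j,b_j+u_j)$ for each $j$. The server uses uniform choice bits $a$ and then sends a uniform challenge $u^*$.

If $u=u^*$, the client replies with $x+\nu+\sum_jb_j$, where $\nu$ has strength $2^t\lambda$. Otherwise it replies with a uniform bit. The server obtains $y$ by adding the reply, the received bits, and $\langle a,u^*\rangle$.

For any server strategy, the received bits are independent of $u$. Given the server's view before the reply, an honest $y$ therefore equals $x$ plus a noise of strength $\lambda$. This proves privacy.

The server estimates $F_0-F_1$ by $\sum_i(-1)^{y_i}/\lambda$, omitting incomplete sessions, and uses $F_0+F_1=n$. The honest terms are unbiased and contribute expected error at most $\sqrt n/\lambda$.

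A corrupted client's offers define $u$ before $u^*$ is drawn, so $u=u^*$ with probability $2^{-t}$. Otherwise, $y$ includes the term $\langle a,u+u^*\rangle$. Given the adversary's view, these terms are uniform and independent across clients. The total expected error is therefore at most $2\sqrt n/\lambda+m+m/(2^t\lambda)$.

**Lower bound.** A bit transfer in either direction can be implemented from one precomputed random transfer, with perfect security against either malicious party [6, 24]. This replacement preserves privacy, and any attack on the new protocol can be simulated in the original one. We may thus assume that all communication is in the clear, after the following setup. The client receives a uniform $W\in\{-1,1\}^{2t}$. The server receives $Y=(a,v)$, where $a$ is uniform and $v_j=W_{j,a_j}$.

Describe a strategy by the probability of each sequence of replies given each sequence of server messages. The requirement that replies do not depend on later messages is linear. Hence any linear combination of strategies that is pointwise nonnegative, with coefficients summing to one, is again a strategy.

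Let $R_x^W$ be the honest strategy, and put $Q_x^Y=\mathbb E[R_x^W\mid Y]$. Privacy against a server that sends a fixed sequence of messages gives, pointwise,

$$
|Q_0^Y-Q_1^Y|\le\lambda(Q_0^Y+Q_1^Y). \tag{8}
$$

Define

$$
J(W,Y)=\prod_{j=1}^t\frac{1+2v_jW_{j,a_j}}4 .
$$

For every $W$, we have $\sum_Y|J(W,Y)|=2^t$. Moreover, if $f(Y)=\mathbb E[\varphi(W)\mid Y]$ for some function $\varphi$, then

$$
\mathbb E\Big[\sum_{Y'}J(W,Y')f(Y')\;\Big|\;Y\Big]=f(Y). \tag{9}
$$

For $t=1$, check this on the basis $\varphi=1,W_0,W_1,W_0W_1$. The corresponding functions $f$ are $1$, $v\mathbb 1[a=0]$, $v\mathbb 1[a=1]$, and $0$. The inner sums are $1$, $W_0$, $W_1$, and $0$, which gives Equation (9). The general case follows by taking tensor products.

A client holding $W$ can now play either of

$$
S^{\pm}=\frac1{2^{t+1}\lambda}\sum_Y\Big(\lambda|J(W,Y)|(Q_0^Y+Q_1^Y)\pm J(W,Y)(Q_0^Y-Q_1^Y)\Big).
$$

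Both are nonnegative by Equation (8), and their coefficients sum to one, so both are strategies. By Equation (9),

$$
\mathbb E[S^+-S^-\mid Y]=\frac{Q_0^Y-Q_1^Y}{2^t\lambda}.
$$

Thus $\Delta_z\equiv z_02^{t-1}\lambda(S^+-S^-)$. Exchanging $S^+$ and $S^-$ when $z_0=-1$ gives (6) with $2\eta_z=2^t\lambda\le2^t\epsilon$.

The common argument of Appendix A.6 now applies. Its corruption probability is a constant, so the corrupted set can be drawn before the execution. Given the server's shares, each client follows the same averaged strategy under $z$ and $-z$. The server's view therefore has the same distribution in both cases under any interleaving of the sessions. ∎
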